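# Learning Weighted Conditional Averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bressan et al. (2026) characterized when the average of a binary label over the neighborhood of an instance is PAC learnable. Their bounds, for the square loss, are tight up to logarithmic factors. We extend their theorem to neighborhoods weighted by an arbitrary similarity function, to arbitrary label spaces, to averaged quantities that depend on the query point, and to every loss $|\cdot|^p$ with $p\ge1$. For every such problem we characterize learnability and determine the optimal expected loss from $m$ examples, up to a factor that depends only on $p$. The same learner is optimal at every confidence $1-\delta\ge0.99$, up to such a factor and an additive $O(\log(1/\delta)/m)$. The results cover the regression, similarity and auditing extensions proposed by Bressan et al.

**Keywords:** PAC learning, conditional averages, similarity functions, minimax rates

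## 1 Introduction

We study the following weighted version of learning conditional averages. Fix a domain $\mathcal X$, a label space $\mathcal Y$ and a class $\mathcal C\subseteq\mathcal Y^{\mathcal X}$. A *similarity* $w:\mathcal X^2\to[0,1]$ with $w(x,x)=1$ says how much a point $z$ counts for a query $x$. A *score* $\phi(x,z,y)\in[0,1]$ says what $z$ contributes when its label is $y$. The learner sees $m$ i.i.d. points from an unknown distribution $D$, labeled by an unknown $c\in\mathcal C$, and has to predict

$$\bar c_D(x)=\frac{\mathbb E_{z\sim D}\big[w(x,z)\,\phi(x,z,c(z))\big]}{\mathbb E_{z\sim D}[w(x,z)]}.$$

Bressan et al. (2026) introduced the case where labels are binary, $\phi(x,z,y)=y$, and $w(x,\cdot)$ is the indicator of the closed out-neighborhood $N[x]$ in a directed graph. We call this the *original model*. Let $\alpha_1$ be the largest size of a shattered independent set. Let $\alpha_2$ be the largest size of an independent set whose points, under some concept, all have an oppositely labeled neighbor. They proved that learning is possible exactly when both numbers are finite, and gave for the square loss the sample complexity bounds

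$$\Omega\Big(\frac{\alpha_1+\alpha_2/\log\alpha_2+\log(1/\delta)}{\varepsilon}\Big)\le m(\varepsilon,\delta)\le O\Big(\frac{\alpha_1+\alpha_2\log(1/\varepsilon)}{\varepsilon}\log\frac1\delta\Big).$$

Three of the extensions they propose are special cases of our problem:

- Regression has $\mathcal Y=[0,1]$ and $\phi=y$.
- Labels discounted by a similarity $s$ have $\phi=s(x,z)\,y$.
- Auditing given local classifiers $e_x$ has $\phi=\mathbb 1\{e_x(z)\ne y\}$.

General weights $w$ also cover kernel smoothing, where there is no underlying graph.

### 1.1 Main results

Let $\varepsilon^*(m,\delta)$ be the smallest loss that can be guaranteed with probability $1-\delta$ from $m$ examples. Put $n=\lceil m/2\rceil+1$ and $k=\ln(1/\delta)$. For every $(w,\phi,\mathcal C)$, every $p\ge1$ and every $\delta\le1/100$ we prove

$$a(n)+b(n)+\omega(k/n)\ \lesssim\ \varepsilon^*(m,\delta)\ \lesssim\ a(n)+b(n)+\omega(k/n)+k/m,$$

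with constants that depend only on $p$. All three parameters are defined on finite sets of points. The term $a$ is the price of one unknown label. The term $b$ is a norm of an explicit matrix and is the price of unknown masses. The term $\omega$ is a two-point modulus.

The optimal expected loss is of order $a(n)+b(n)$, with no additive term. For $p\le2$ and $\{0,1\}$-valued $w$ and $\phi$, the term $k/m$ can be dropped at every confidence level. In particular, no logarithmic gap remains in the original model.

These bounds give a characterization of learnability, and they show that the general problem behaves differently from the original one.

- **Graphs.** For general scores, the direct analogue of $\alpha_2$ does not characterize learnability. A unique-neighbor parameter $\alpha^\star$ takes its place.
- **Absolute loss.** In the original model with $\alpha^\star\ge1$, the sample complexity at confidence $0.99$ is $\Theta(\alpha_1/\varepsilon+\alpha^\star/\varepsilon^2)$.
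- **Weights.** Every rate $m^{-\beta}$ with $0<\beta<1$ occurs. Thresholds on the line with $w(x,z)=(1+|x-z|)^{-s}$ are learnable if and only if $s>1$, and the optimal square loss is then $\Theta(m^{-(1-1/s)})$.

Our learner averages a leave-one-out rule over all half-size subsamples. The analysis has two main steps. First, we plant random atoms in $D$, which lets us treat all scales of neighborhood mass at once. Second, we show that a sample conditioned on an event of probability $\delta$ can be reweighted into an unbiased one at squared Hellinger cost $O(\log(1/\delta))$.

### 1.2 Further related work

The closest work is Bressan et al. (2026). We take from it the idea of combining empirical averages with a one-inclusion rule on isolated points (Proposition 4), and the idea of perturbing masses to obtain lower bounds. Our proofs for graphs follow their strategy of bounding the mass of points with light neighborhoods. The auditing problem is due to Bhattacharjee and von Luxburg (2024). Our target is the population version of the smoother of Nadaraya (1964) and Watson (1964), with a fixed kernel and no assumption on $D$.

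One-inclusion rules are due to Haussler et al. (1994). Attias et al. (2023) used them to characterize realizable regression, and our parameter $\Delta$ is a quantity of their kind, restricted to independent sets. Aden-Ali et al. (2023) turned leave-one-out bounds into optimal PAC bounds by averaging over prefixes, and Larsen (2023) proved that bagging is an optimal PAC learner. Those results concern targets that are observed on the sample, whereas $\bar c_D$ is not observed.

Proving a tail bound by conditioning on the bad event goes back to Marton (1986). The Hellinger modulus comes from Donoho and Liu (1991); see Ma et al. (2024) for high-probability two-point bounds. We also use a hypercube argument in the style of Assouad (1983) and a stopping argument in the style of Hoffmann-Jørgensen (1974).

## 2 Learning weighted averages

Fix $p\ge1$ and a problem $(w,\phi,\mathcal C)$ known to the learner. The similarity need not be symmetric. The symbols $\lesssim,\gtrsim,\asymp$ hide positive factors that depend only on $p$.

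Write $f_c(x,z)=\phi(x,z,c(z))$, or $f(x,z)$ when $c$ is clear. For a finite measure $\mu$ let

$$W_\mu(x)=\int w(x,z)\,d\mu(z),\qquad \bar c_\mu(x)=\frac1{W_\mu(x)}\int w(x,z)f_c(x,z)\,d\mu(z),$$

with $\bar c_\mu(x)=f_c(x,x)$ if $W_\mu(x)=0$. Rescaling $\mu$ does not change $\bar c_\mu$. A list of points in a subscript stands for its empirical distribution, and $\delta_x$ is the unit mass at $x$. The squared Hellinger distance $H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$ is homogeneous and subadditive in the pair $(\mu,\nu)$.

We assume that singletons, $w$ and each $f_c$ are measurable. As in Bressan et al. (2026), we also assume that the leave-one-out predictor can be chosen measurable. These conditions are automatic for countable discrete $\mathcal X$.

**Definition 1 (Optimal error).** The loss of $h:\mathcal X\to[0,1]$ is $L(h)=\int|h-\bar c_D|^p\,dD$. Consider all learning rules, possibly randomized, that map a sample $S$ of $m$ examples to a predictor $h_S$.

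- $\varepsilon^*(m,\delta)$ is the infimum of the $\varepsilon$ for which some rule has $\Pr(L(h_S)>\varepsilon)\le\delta$ for all $c\in\mathcal C$ and all $D$.
- $R^*(m)$ is the infimum over rules of $\sup_{c,D}\mathbb E L(h_S)$.

The problem is *learnable* if $\varepsilon^*(m,\delta)\to0$ for every $\delta\in(0,1)$. Since predictions are bounded, this does not depend on $p$.

A *leave-one-out rule* on a list $\mathbf x=(x_1,\dots,x_r)$ is a tuple of maps $g_i:\mathcal Y^{r-1}\to[0,1]$. We write $g_i(c)$ for the value of $g_i$ on $(c(x_j))_{j\ne i}$. A finite set $I$ is *independent* if $\sum_{z\in I\setminus\{x\}}w(x,z)<1$ for all $x\in I$. For graphs this is the usual notion.

**Definition 2 (Parameters).**

- **Unknown labels.** Let
$$a(n)=\sup_{\mathbf x\in\mathcal X^n}\min_g\sup_{c\in\mathcal C}\frac1n\sum_{i=1}^n|g_i(c)-\bar c_{\mathbf x}(x_i)|^p,$$
$$\Delta(n)=\sup_{\substack{\{x_1,\dots,x_r\}\text{ independent}\\ r\le n}}\min_g\sup_{c\in\mathcal C}\sum_{i=1}^r|g_i(c)-f_c(x_i,x_i)|^p.$$
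The minima exist because the objectives are lower semicontinuous on a compact product of intervals.

- **Unknown masses.** An *$n$-configuration* consists of a concept $c\in\mathcal C$ and a finite list of points $x_j$, repetitions allowed, with masses $0<q_j\le1/n$ that sum to one. With $q=\sum_jq_j\delta_{x_j}$, its *influence matrix* is
$$A_{ij}=\frac{q_j\,w(x_i,x_j)\,\big(f_c(x_i,x_j)-\bar c_q(x_i)\big)}{W_q(x_i)}.$$
Let $\|A_i\|$ be the Euclidean norm of row $i$. Let $b(n)$ be the supremum of $\sum_iq_i\|A_i\|^p$ over all $n$-configurations.

- **Modulus.** Let $\omega(t)$ be the supremum of
$$\sum_x\min\{q(x),q'(x)\}\,|\bar c_q(x)-\bar c_{q'}(x)|^p$$
over $c\in\mathcal C$ and finitely supported distributions with $H^2(q,q')\le t$.

**Theorem 3 (Optimal error).** Let $m\ge2$, $0<\delta\le1/100$, $n=\lceil m/2\rceil+1$ and $k=\ln(1/\delta)$. For every $(w,\phi,\mathcal C)$,

$$R^*(m)\asymp\varepsilon^*(m,1/100)\asymp a(n)+b(n),$$

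$$a(n)+b(n)+\omega(k/n)\ \lesssim\ \varepsilon^*(m,\delta)\ \lesssim\ a(n)+b(n)+\omega(k/n)+k/m.$$

For $p\le2$, the next two propositions reduce $a$ to independent sets and account for the term $k/m$.

**Proposition 4.** We have $a(n)\le\Delta(n)/n+2^pb(n)$. If $p\le2$, then also $(\Delta(n)-1)/n\lesssim a(n)+b(n)$.

**Proposition 5.** Let $p\le2$, and let $m,\delta$ range as in Theorem 3. Either $\varepsilon^*$ is identically zero, or $\varepsilon^*(m,\delta)\ge\kappa\min\{1,k/m\}$ for some $\kappa>0$ independent of $m$ and $\delta$. If $w$ and $\phi$ are $\{0,1\}$-valued, $\kappa$ is an absolute constant.

Call the problem *binary* if $\mathcal Y=\{0,1\}$ and $\{\phi(x,x,0),\phi(x,x,1)\}=\{0,1\}$ for all $x$. Auditing of binary classifiers is an example. For binary problems, let $\alpha_1$ be the supremum of the sizes of independent sets shattered by $\mathcal C$. Then

$$2^{-p}\min\{\alpha_1,n\}\le\Delta(n)\le\alpha_1.\tag{1}$$

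The lower bound follows by labeling a shattered set uniformly at random. The upper bound is the theorem of Haussler et al. (1994): a class of VC dimension $d$ on a finite set has a leave-one-out rule that makes at most $d$ mistakes on each concept.

Finally, let
$$\chi(\lambda)=\sup_{c,D}\int_{\{W_D\le\lambda\}}|\bar c_D(x)-f_c(x,x)|\,dD(x).$$
This measures how much averaging matters at points with light neighborhoods.

**Theorem 6 (Characterization).** With the parameters taken at $p=2$, the following are equivalent.

1. The problem $(w,\phi,\mathcal C)$ is learnable.
2. $\Delta(n)=o(n)$ and $b(n)\to0$.
3. $\Delta(n)=o(n)$ and $\chi(\lambda)\to0$ as $\lambda\to0$.

For binary problems, $\Delta(n)=o(n)$ if and only if $\alpha_1<\infty$.

Theorem 3 is proved in Section 4. The other statements of this section, and the corollaries of the next, are proved in Appendix A.

## 3 Examples and special cases

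### 3.1 Neighborhood graphs

Let $w(x,z)=\mathbb 1\{z\in N[x]\}$ for a directed graph, with any labels and any score.

**Definition 7 (Star systems).** For $\gamma>0$, a *$\gamma$-star system* consists of a concept $c\in\mathcal C$, an independent set $I$ and a finite set $B$ disjoint from $I$, with the following property. Each $x\in I$ has exactly one out-neighbor $z_x$ in $B$, and $|f_c(x,z_x)-f_c(x,x)|\ge\gamma$. Let $\alpha^\star(\gamma)$ be the supremum of $|I|$.

**Corollary 8 (Graphs).** The problem is learnable if and only if $\Delta(n)=o(n)$ at $p=2$ and $\alpha^\star(\gamma)<\infty$ for all $\gamma>0$. In particular, auditing of binary classifiers is possible if and only if $\alpha_1+\alpha^\star(1)<\infty$.

Uniqueness of the neighbor matters. Take points $x_i,z_j$ for $i,j\in\mathbb N$, all edges $x_i\to z_j$, and the single concept $c\equiv0$. Audit the local classifiers $e_{x_i}=\mathbb 1_{\{z_i\}}$ and $e_{z_j}\equiv0$. The $x_i$ are pairwise nonadjacent and each has a neighbor with a different score, so the direct analogue of $\alpha_2$ is infinite. However, a star system with $I\neq\emptyset$ has exactly one $z_j$ in $B$, and then $I=\{x_j\}$. So $\alpha^\star(1)=1$ and the problem is learnable.

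**Corollary 9 (Original model).** In the original model, $\alpha^\star:=\alpha^\star(1)$ satisfies $\alpha^\star\le\alpha_2\le2(\alpha^\star)^2$. If $1\le p<2$ and $\alpha^\star\ge1$, then

$$R^*(m)\asymp\varepsilon^*(m,1/100)\asymp\min\Big\{1,\ \frac{\alpha_1}m+\Big(\frac{\alpha^\star}m\Big)^{p/2}\Big\}.$$

By the first claim, Corollary 8 contains the characterization of Bressan et al. (2026). By the second, the sample complexity at confidence $0.99$ is of order $\alpha_1/\varepsilon+\alpha^\star/\varepsilon^{2/p}$ for all $\varepsilon$ below a constant depending on $p$.

### 3.2 Similarities with polynomial tails

**Corollary 10 (Thresholds).** Let $\mathcal C$ be the class of thresholds $\mathbb 1\{x\ge\tau\}$ on $\mathbb R$. Let $\phi=y$, $p=2$ and $w(x,z)=(1+|x-z|)^{-s}$. If $s>1$, then $R^*(m)=\Theta_s(m^{1/s-1})$. If $0<s\le1$, the problem is not learnable. Both statements also hold for a single known threshold.

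For every $s$, the level graphs $\{w\ge\gamma\}$ are the graphs $\{|x-z|\le r\}$, and all of them have $\alpha_1,\alpha_2\le2$. Learnability of the level graphs therefore does not determine learnability under $w$.

## 4 Main results

We first collect some elementary facts, then prove the two sides of Theorem 3.

**Lemma 11.** Let $r\ge1$ be an integer.

1. The function $b$ is nonincreasing, and $b(n)\le r^{p/2}b(rn)$. If masses $q_j\le1/n$ sum to $Z\ge1$ instead of one, then $\sum_iq_i\|A_i\|^p\le Zb(n)$.
2. In an $n$-configuration, $\|A_i\|^2\le v(x_i)\min\{1,1/(nW_q(x_i))\}$, where
$$v(x)=\frac1{W_q(x)}\int w(x,z)\big(f(x,z)-f(x,x)\big)^2dq(z).$$
3. $\omega(rt)\le r^p\omega(t)$.
4. For distributions $q,q'$ and $0\le\ell\le1$, we have $\int\ell\,dq\le4\int\ell\,d(q\wedge q')+4H^2(q,q')$.

*Proof.* (1) Every $(n+1)$-configuration is an $n$-configuration. Splitting each point into $r$ equal copies divides row norms by $\sqrt r$. Rescaling all masses leaves $A$ unchanged.

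(2) The numbers $q_jw(x_i,x_j)/W_q(x_i)$ form a probability vector with entries at most $\min\{1,1/(nW_q(x_i))\}$. The variance of $f(x_i,x_j)$ under this vector is at most $v(x_i)$.

(3) Let $q^l=(1-l/r)q+(l/r)q'$ for $0\le l\le r$. Subadditivity gives $H^2(q^l,q^{l+1})\le H^2(q,q')/r$, and each $q^l$ dominates $q\wedge q'$. Apply the triangle inequality in $L_p(q\wedge q')$.

(4) In terms of densities, $q\le4(\sqrt q-\sqrt{q'})^2$ where $q'<q/4$, and $q\le4\min\{q,q'\}$ elsewhere. ∎

### 4.1 Upper bound

For each multiset of $n$ points, fix an ordering and a rule attaining the minimum in the definition of $a(n)$.

> **Algorithm 1 (Weighted average learner).**
>
> **Input:** a sample $S$ of size $m\ge2$ and a test point $x$. Let $n=\lceil m/2\rceil+1$.
>
> 1. For each subsample $T$ of size $n-1$, let $\mathbf x$ consist of $x$ and the points of $T$.
>    - If $x$ occurs in $T$, all labels on $\mathbf x$ are known. Set $g_T(x)=\bar c_{\mathbf x}(x)$.
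>    - Otherwise, let $g_T(x)$ be the prediction at $x$ of the rule fixed for $\mathbf x$.
> 2. Return the average $h_S(x)$ of the $\binom m{n-1}$ values $g_T(x)$.

**Theorem 12.** For all $c\in\mathcal C$ and all $D$, Algorithm 1 satisfies $\mathbb EL(h_S)\lesssim a(n)+b(n)$. For every $k\ge1$, with probability at least $1-e^{-k}$,

$$L(h_S)\lesssim a(n)+b(n)+\omega(k/n)+k/m.$$

The proof uses four lemmas. Fix $c$ and $D$, and write

$$W=W_D,\qquad \Lambda(x)=1+nW(x),\qquad\psi(x,z)=w(x,z)\big(f(x,z)-\bar c_D(x)\big).$$

Note that $\int\psi(x,z)\,dD(z)=0$ for every $x$. The first lemma says that $b$ controls the effect of averaging, even at points whose neighborhoods are far too light to be sampled.

**Lemma 13 (Planting).** For every $c$, $D$ and $n\ge1$,

$$\int\frac{|\bar c_D(x)-f(x,x)|^p}{(1+nW_D(x))^{p/2}}\,dD(x)\le10\cdot72^p\,b(n).$$

*Proof.* Put $e(x)=\bar c_D(x)-f(x,x)$. First let $D$ be finitely supported, and note that $D(x)\le W(x)$. Let $R$ contain each support point $x$ independently with probability $D(x)/W(x)$. Let $\sigma$ be uniform on $\{1,2\}$ and independent of $R$. Set

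$$\rho=\sum_{x\in R}W(x)\delta_x,\qquad\nu=\sigma D+\rho.$$

Then $\mathbb E\rho=D$, so the total mass of $\nu$ is at least $1$ and has mean $5/2$.

Turn $\nu$ into a list as follows. Split $\sigma D$ into pieces of mass at most $1/n$, and split the atom of $\rho$ at $x$ into $r_x=\lceil nW(x)\rceil\le\Lambda(x)$ equal pieces. In the influence matrix, the row of each of these $r_x$ pieces has $r_x$ entries indexed by the same pieces. These entries alone give the row norm at least

$$\frac{W(x)}{\sqrt{r_x}}\cdot\frac{|\bar c_\nu(x)-f(x,x)|}{W_\nu(x)}.$$

Condition on $x\in R$. Then $\mathbb EW_\rho(x)\le2W(x)$. So with probability at least $1/2$ we have $W_\rho(x)\le4W(x)$, and hence $W_\nu(x)\le6W(x)$. Moreover,

$$W_\nu(x)\big(\bar c_\nu(x)-f(x,x)\big)=\sigma W(x)e(x)+\int w(x,z)\big(f(x,z)-f(x,x)\big)\,d\rho(z).$$

For each $\rho$, at least one value of $\sigma$ makes the right side at least $W(x)|e(x)|/2$ in absolute value. Thus, with conditional probability at least $1/4$, the rows above have norm at least $|e(x)|/(72\sqrt{\Lambda(x)})$. Their total mass is $W(x)$. Taking expectations in Lemma 11(1) gives

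$$\frac52\,b(n)\ge\sum_x\frac{D(x)}{W(x)}\cdot W(x)\cdot\frac14\Big(\frac{|e(x)|}{72\sqrt{\Lambda(x)}}\Big)^p,$$

which is the claim.

For general $D$, apply this to the empirical distribution of i.i.d. points $z_1,\dots,z_N$ and take expectations. By symmetry, the left side becomes the expectation of the empirical integrand at $z_1$. On $\{W(z_1)>0\}$ this integrand converges almost surely, as $N\to\infty$, to the integrand for $D$. On $\{W(z_1)=0\}$ the integrand for $D$ is zero. Fatou's lemma completes the proof. ∎

The second lemma, proved in Appendix A, controls sampling fluctuations.

**Lemma 14.** Let $M(x)=\mathbb E\,|\sum_{j=1}^n\psi(x,z_j)|^p$ for i.i.d. $z_j\sim D$. Then

$$\int\frac{|\psi(x,x)|^p+M(x)}{\Lambda(x)^p}\,dD(x)\lesssim b(n).$$

We now consider samples conditioned on an event. Let $k\ge1$, and let $F\subseteq\mathcal X^m$ satisfy $D^m(F)\ge e^{-k}$. Draw $(z_1,\dots,z_m)$ from $D^m(\cdot\mid F)$, and independently draw i.i.d. points $y_1,\dots,y_m\sim D$. Let $\mathcal F_t$ be generated by $(z_s,y_s)_{s\le t}$. Given $\mathcal F_{t-1}$, the point $z_t$ has density

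$$u_t(z)=\frac{D^m(F\mid z_1,\dots,z_{t-1},z)}{D^m(F\mid z_1,\dots,z_{t-1})}$$

with respect to $D$. Put $H_t^2=\int(1-\sqrt{u_t})^2\,dD$, and define

$$\theta_t=\min\{2,1/u_t(z_t)\},\qquad\eta_t=(1-2u_t(y_t))_+,\qquad\mu_t=\theta_t\delta_{z_t}+\eta_t\delta_{y_t}.$$

The cost of replacing $\delta_{z_t}$ by $\mu_t$ is $\kappa_t=(1-\sqrt{\theta_t})^2+\eta_t\in[0,2]$. Let $K=\sum_{t\le m}\kappa_t$.

**Lemma 15 (Reweighting).**

1. $\mu_t(\mathcal X)\le3$ and $\mathbb E[\mu_t\mid\mathcal F_{t-1}]=D$.
2. $\mathbb E\sum_tH_t^2\le k$.
3. $\Pr(K>6k+r)\le e^{-r/24}$ for all $r\ge0$.

*Proof.* The mass bound is clear. The conditional mean of $\mu_t$ has density $\min\{2u_t,1\}+(1-2u_t)_+=1$. This proves (1).

Next,
$$\mathbb E[u_t(z_t)^{-1/2}\mid\mathcal F_{t-1}]=\int\sqrt{u_t}\,dD=1-H_t^2/2\le e^{-H_t^2/2}.$$
Hence $\prod_tu_t(z_t)^{-1/2}e^{H_t^2/2}$ has mean at most one. Almost surely $\prod_tu_t(z_t)=1/D^m(F)\le e^k$, so

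$$\mathbb E\exp\Big(\tfrac12\sum_tH_t^2\Big)\le e^{k/2}.\tag{2}$$

Jensen's inequality gives part (2).

For part (3), use $(1-\sqrt{\theta_t})^2\le(1-u_t(z_t)^{-1/2})^2$ and $(1-2u)_+\le2(1-\sqrt u)^2$. They give $\mathbb E[\kappa_t\mid\mathcal F_{t-1}]\le3H_t^2$. Since $e^{\kappa_t/12}\le1+\kappa_t/6$, it follows that $\mathbb E\exp(K/12-\frac12\sum_tH_t^2)\le1$. Combining this with inequality (2) by Cauchy–Schwarz gives $\mathbb Ee^{K/24}\le e^{k/4}$. Now apply Markov's inequality. ∎

The last lemma shows that empirical averages remain accurate on a conditioned sample.

**Lemma 16.** In the setting above, let $\mathbf z=(z_1,\dots,z_n)$. Then

$$\mathbb E\,\frac1n\sum_{t=1}^n|\bar c_{\mathbf z}(z_t)-\bar c_D(z_t)|^p\lesssim b(n)+\omega(k/n)+k/n.$$

If $F=\mathcal X^m$, the last two terms can be omitted.

*Proof.* Let $\mu=\sum_{t\le n}\mu_t$. We compare both $\bar c_{\mathbf z}$ and $\bar c_D$ with $\bar c_\mu$.

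**From the sample to $\mu$.** Let $q$ be the empirical distribution of $\mathbf z$, and let $q'=\mu/\mu(\mathcal X)$. Subadditivity gives $H^2(q,\mu/n)\le K/n$. The vector $\sqrt{q'}$ is the unit vector closest to $\sqrt{\mu/n}$, so $H^2(q,q')\le4K/n$. By Lemma 11(4) and (3),

$$\int|\bar c_{\mathbf z}-\bar c_\mu|^p\,dq\le4\lceil4K/k\rceil^p\,\omega(k/n)+16K/n.$$

By Lemma 15(3), the expectation of the right side is $\lesssim\omega(k/n)+k/n$.

At most $4K$ indices have $\theta_t<1/4$. In the comparison of $\bar c_\mu$ with $\bar c_D$ they contribute $O(k/n)$ in expectation. If $F=\mathcal X^m$, then $K=0$ and all terms so far vanish. It remains to show, for each $t\le n$, that

$$\mathbb E\big[\mathbb 1\{\theta_t\ge1/4\}\,|\bar c_\mu(z_t)-\bar c_D(z_t)|^p\big]\lesssim b(n).\tag{3}$$

**Two estimates on intervals.** For an interval $J\subseteq[n]$ of consecutive indices, let

$$Z_J(x)=\sum_{s\in J}\int\psi(x,z)\,d\mu_s(z),\qquad U_J(x)=\Big(1+\sum_{s\in J}W_{\mu_s}(x)\Big)^{-p}.$$

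Condition on the history before $J$, and let $x$ be any point determined by that history. We claim that

$$\mathbb E|Z_J(x)|^p\le3^pM(x),\qquad\mathbb EU_J(x)\lesssim(1+|J|W(x))^{-p}.\tag{4}$$

For a convex function $\varphi$, apply Jensen's inequality to the subprobability measure $\mu_s/3$, putting the missing mass at the value $0$. With Lemma 15(1), and with $z\sim D$, this gives

$$\mathbb E\Big[\varphi\Big(\tfrac13\int\psi(x,\cdot)\,d\mu_s\Big)\,\Big|\,\mathcal F_{s-1}\Big]\le\tfrac13\mathbb E\varphi(\psi(x,z))+\tfrac23\varphi(0)\le\mathbb E\varphi(\psi(x,z)).$$

The last step uses that $\psi(x,z)$ has mean zero. We can therefore replace the summands of $Z_J(x)/3$, from last to first, by independent copies of $\psi(x,z)$ without decreasing the $p$-th moment. Adding further centered independent copies does not decrease it either. This proves the first estimate.

The variables $Y_s=W_{\mu_s}(x)/3$ lie in $[0,1]$ and have conditional mean $W(x)/3$. Hence $\mathbb E[e^{-Y_s}\mid\mathcal F_{s-1}]\le e^{-W(x)/5}$. It follows that $\sum_{s\in J}Y_s\ge|J|W(x)/10$ except with probability $e^{-|J|W(x)/10}$. This proves the second estimate.

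**From $\mu$ to $D$.** Halve each of $\{1,\dots,t-1\}$ and $\{t+1,\dots,n\}$ as evenly as possible. This gives four intervals, possibly empty. At least two have length at least $\lfloor(n-1)/4\rfloor$; call these *long*. A long interval $J$ satisfies $\Lambda(x)\le5(1+|J|W(x))$, because $W\le1$. Assign to each of the four intervals $J$ a long interval $J'$ among the other three, and let $J_0$ be any long interval.

Let $x=z_t$. We have $\bar c_\mu(x)-\bar c_D(x)=\int\psi(x,\cdot)\,d\mu/W_\mu(x)$. If $\theta_t\ge1/4$, then $W_\mu(x)^{-p}\le4^pU_J(x)$ for each of the four intervals. On this event,

$$|\bar c_\mu(x)-\bar c_D(x)|^p\lesssim\big(|\psi(x,x)|^p+|\psi(x,y_t)|^p\big)U_{J_0}(x)+\sum_J|Z_J(x)|^p\,U_{J'}(x).$$

The two factors of each product belong to disjoint time intervals, so we can integrate backward in time.

- A factor after time $t$ is replaced by its bound from (4), which is a deterministic function of $z_t$.
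- At time $t$, the condition $\theta_t\ge1/4$ means $u_t(z_t)\le4$. So we may integrate $z_t$ against $4D$ and $y_t$ against $D$, using $\int|\psi(x,y)|^p\,dD(y)\le M(x)$.
- The point $x$ is now an integration variable. By Fubini's theorem, (4) applies to the factors before time $t$.

The left side of (3) is therefore $\lesssim\int(|\psi(x,x)|^p+M(x))\Lambda(x)^{-p}\,dD(x)$. Lemma 14 completes the proof. ∎

*Proof of Theorem 12.* Let $F$ be a permutation-invariant event with $D^m(F)\ge e^{-k}$. We take all expectations under the conditioned law, which is exchangeable. Let $T$ consist of the first $n-1$ examples, and note that $n\le m$. Convexity and exchangeability give $\mathbb EL(h_S)\le\mathbb EL(g_T)$. Lemma 11(4), applied to $D$ and $u_nD$, gives

$$\mathbb EL(g_T)\le4\,\mathbb E|g_T(z_n)-\bar c_D(z_n)|^p+4\,\mathbb EH_n^2.$$

By the symmetry of $F$, we have $\mathbb E[u_{t+1}(z)\mid\mathcal F_{t-1}]=u_t(z)$ for $D$-almost every $z$. The map $u\mapsto(1-\sqrt u)^2$ is convex, so $\mathbb EH_t^2$ is nondecreasing in $t$. Lemma 15(2) then gives

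$$\mathbb EH_n^2\le\frac k{m-n+1}\le\frac{3k}m.$$

Let $T_t$ consist of the first $n$ examples without the $t$-th. By exchangeability, the choice of the rules, and Lemma 16,

$$\mathbb E|g_T(z_n)-\bar c_D(z_n)|^p=\mathbb E\,\frac1n\sum_{t\le n}|g_{T_t}(z_t)-\bar c_D(z_t)|^p\lesssim a(n)+b(n)+\omega(k/n)+k/n.$$

We have shown that, for a constant $C_p$,

$$\mathbb E_{D^m}[L(h_S)\mid F]\le\varepsilon:=C_p\big(a(n)+b(n)+\omega(k/n)+k/m\big).$$

For $F=\mathcal X^m$ we have $H_n=0$ and the terms involving $k$ are absent. This is the bound in expectation.

The event $\{L(h_S)>\varepsilon\}$ is permutation invariant. If its probability were at least $e^{-k}$, taking it as $F$ would contradict the last display. ∎

### 4.2 Lower bounds

We treat the three parameters separately. Fix a learner that, from $m$ examples, has $\Pr(L(h_S)>\varepsilon)\le\delta\le1/100$ for all $c$ and $D$. We say it *succeeds* when $L(h_S)\le\varepsilon$. Recall that $m\le2(n-1)$.

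**Lemma 17.** $a(n)\le20\varepsilon$.

*Proof.* Fix $\mathbf x\in\mathcal X^n$, and generate $S$ by drawing $m$ uniform indices from $[n]$. Index $i$ is missed with probability $(1-1/n)^m\ge e^{-2}$. Let $g_i(c)$ be the smallest median of $h_S(x_i)$ conditioned on missing $i$. It depends only on the labels $c(x_j)$ with $j\ne i$, so $g$ is a leave-one-out rule.

Fix $c$. With probability at least $e^{-2}/2-1/100\ge1/20$, the learner succeeds and

$$|h_S(x_i)-\bar c_{\mathbf x}(x_i)|\ge|g_i(c)-\bar c_{\mathbf x}(x_i)|.$$

Hence

$$\varepsilon\ge\mathbb E\big[L(h_S)\,\mathbb 1\{L(h_S)\le\varepsilon\}\big]\ge\frac1{20n}\sum_i|g_i(c)-\bar c_{\mathbf x}(x_i)|^p.\qquad∎$$

**Lemma 18.** $b(n)\lesssim\varepsilon$.

*Proof.* By Lemma 11(1), it suffices to bound $\sum_iq_i\|A_i\|^p$ for a $2400n$-configuration. For a sign vector $\xi$, let $D_\xi$ be the distribution proportional to $\sum_jq_j(1+\xi_j/2)\delta_{x_j}$. Then $q/3\le D_\xi\le3q$, and

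$$\bar c_{D_\xi}(x_i)-\bar c_q(x_i)=\langle A_i,\xi\rangle/r_i(\xi)\quad\text{for some }r_i(\xi)\in[1,3].\tag{5}$$

Let $\xi$ be uniform. Since $\mathbb E\langle A_i,\xi\rangle^4\le3\|A_i\|^4$, the Paley–Zygmund inequality gives

$$\Pr\big(|\langle A_i,\xi\rangle|\ge\|A_i\|/2\big)\ge3/16.\tag{6}$$

We generate samples by rejection. Independently of $\xi$, draw i.i.d. proposals $(j,U)$, where $j$ has law $(q_j)$ and $U$ is independent and uniform on $[0,1]$. Accept a proposal if $U\le\frac23(1+\xi_j/2)$. The first $m$ accepted points form an i.i.d. sample $S(\xi)$ from $D_\xi$.

Let $P$ be an independent Poisson variable with mean $600m$. Among the first $P$ proposals, the number with $U\le1/3$ is Poisson with mean $200m$. By Chebyshev's inequality it is at least $m$ with probability at least $0.99$. Each index occurs among the first $P$ proposals independently, with probability at most $600mq_j\le1/2$. Add further indices at random to obtain a set $R$ that contains each index independently with probability exactly $1/2$.

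Let $\xi'$ equal $\xi$ on $R$ and $-\xi$ outside $R$. Then:

- $\xi'$ is uniform and independent of the proposals, so given $\xi'$ the sample $S(\xi')$ is i.i.d. from $D_{\xi'}$.
- $\xi$ and $\xi'$ are independent, because $R$ is a uniform subset independent of $\xi$.
- $S(\xi)=S(\xi')$ with probability at least $0.99$.

Run the learner on both samples with the same internal randomness. Let $G$ be the event that the samples agree and both runs succeed, so $\Pr(G)\ge0.97$. On $G$, the triangle inequality gives

$$\sum_iq_i|\bar c_{D_\xi}(x_i)-\bar c_{D_{\xi'}}(x_i)|^p\le3\cdot2^p\varepsilon.$$

Fix $i$. By (6) and independence, with probability at least $3/32$ we have both $|\langle A_i,\xi\rangle|\ge\|A_i\|/2$ and $\langle A_i,\xi\rangle\langle A_i,\xi'\rangle\le0$. By (5), the two averages at $x_i$ then differ by at least $\|A_i\|/6$. This happens together with $G$ with probability at least $0.06$. Taking expectations on $G$ gives $0.06\cdot6^{-p}\sum_iq_i\|A_i\|^p\le3\cdot2^p\varepsilon$. ∎

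**Lemma 19.** $\omega(k/n)\le16^p\varepsilon$, where $k=\ln(1/\delta)$.

*Proof.* This is Le Cam's two-point argument. Let $t=\min\{1,k/(4m)\}$. Fix $c$ and finitely supported $q,q'$ with $H^2(q,q')\le t$. By Cauchy–Schwarz,

$$\sum_S\min\{q^m(S),q'^m(S)\}\ge\tfrac12(1-t/2)^{2m}\ge\tfrac12e^{-2mt}\ge\tfrac12\sqrt\delta>2\delta.$$

So some sample and some value of the internal randomness give a predictor that succeeds for both $q$ and $q'$. The triangle inequality in $L_p(q\wedge q')$ gives $\omega(t)\le2^p\varepsilon$. Finally, $k/n\le2k/m$ and $\omega$ is constant on $[2,\infty)$. Hence $\omega(k/n)\le\omega(8t)\le8^p\omega(t)$. ∎

*Proof of Theorem 3.* Combine Theorem 12 with Lemmas 17–19. For the first line, use also $\varepsilon^*(m,1/100)\le100R^*(m)$, which is Markov's inequality. ∎

## 5 Discussion

Theorem 3 determines the error at a given sample size. When the error decays polynomially, as in Corollaries 9 and 10, it also determines the sample complexity up to constants. For slower rates, a constant factor in the error may correspond to a larger factor in the sample size.

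One gap remains in the dependence on $\delta$. The additive term $\log(1/\delta)/m$ comes from bounding the loss by one on exceptional sets. Proposition 5 absorbs it for $p\le2$, but with a problem-dependent constant when $w$ or $\phi$ is not $\{0,1\}$-valued. We do not determine the exact form of this term in that case, or for $p>2$.

Algorithm 1 is not computationally efficient, and our analysis uses realizability. Noisy labels, and training labels that are themselves averages, are not covered.

## Appendix A. Missing proofs

### Proof of Lemma 14

The term $|\psi(x,x)|^p$ is covered by Lemma 13, since $\Lambda\ge1$. For the other term, fix $x$ and let

$$V=\Big(\sum_{j=1}^n\psi(x,z_j)^2\Big)^{1/2},\qquad d=1+\sum_{j=1}^nw(x,z_j).$$

The Marcinkiewicz–Zygmund inequality for independent centered variables gives $M(x)\lesssim\mathbb EV^p$. Writing $\Lambda=\Lambda(x)$, we claim that

$$\mathbb EV^p\lesssim\mathbb E\big[V^p\,\mathbb 1\{d\le6\Lambda\}\big].\tag{7}$$

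Cut $1,\dots,n$ into consecutive blocks, closing a block as soon as its weights $w(x,z_j)$ sum to at least $2\Lambda$. The last block may stay open. Let $V_l$ be the Euclidean norm of the $\psi(x,z_j)$ in block $l$, or zero if there is no such block.

At any stopping time, the remaining weight has conditional mean at most $\Lambda$. It therefore reaches $2\Lambda$ with conditional probability at most $1/2$. So block $l$ exists with probability at most $2^{1-l}$. Given that it exists, $V_l$ is stochastically dominated by $V_1$, because no more than $n$ indices remain. Thus $\mathbb EV_l^p\le2^{1-l}\mathbb EV_1^p$, and Minkowski's inequality gives $\mathbb EV^p\lesssim\mathbb EV_1^p$.

The first block has weight at most $2\Lambda+1$. Given this block, the remaining weight is below $2\Lambda$ with probability at least $1/2$, and then $d\le6\Lambda$. Since $V\ge V_1$, this proves (7).

Now let $x=z_0\sim D$ be independent of $z_1,\dots,z_n$. Give equal masses to the points of $\mathbf z=(z_0,\dots,z_n)$, and let $A$ be the influence matrix. Then

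$$\psi(x,z_j)=d\,A_{0j}+w(x,z_j)\big(\bar c_{\mathbf z}(x)-\bar c_D(x)\big),\qquad\sum_jw(x,z_j)^2\le d.$$

On $\{d\le6\Lambda\}$ it follows that

$$\frac V\Lambda\le6\|A_0\|+6\,\frac{|\bar c_{\mathbf z}(x)-f(x,x)|}{\sqrt d}+\sqrt6\,\frac{|\bar c_D(x)-f(x,x)|}{\sqrt\Lambda}.$$

Each of the three terms has $p$-th moment $\lesssim b(n)$. For the first, use exchangeability and $b(n+1)\le b(n)$. For the second, use exchangeability, the bound $1+nW_{\mathbf z}(x)\le2d$, and Lemma 13 for the empirical distribution of $\mathbf z$. For the third, use Lemma 13 for $D$. ∎

### Proof of Proposition 4

**First inequality.** Give equal masses to a list $\mathbf x\in\mathcal X^n$, and let $d_i=\sum_jw(x_i,x_j)$. If $d_i\ge2$, let $g_i$ be the $w$-weighted average of $f(x_i,x_j)$ over $j\ne i$. Then

$$|g_i-\bar c_{\mathbf x}(x_i)|=\frac{|f(x_i,x_i)-\bar c_{\mathbf x}(x_i)|}{d_i-1}\le2|A_{ii}|,$$

so these indices contribute at most $2^pb(n)$.

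The points with $d_i<2$ are distinct and form an independent set. On it, guess $f(x_i,x_i)$ by an optimal rule from the definition of $\Delta(n)$, and substitute the guess into the formula for $\bar c_{\mathbf x}(x_i)$. These indices contribute at most $\Delta(n)/n$.

**Second inequality.** Let $I$ be independent with $1\le|I|\le n$. Let $B$ be the matrix of $w$ on $I$ with its diagonal set to zero. The nonnegative matrix $R=\sum_{l\ge0}(B/2)^l$ has row sums at most $2$. So some column, indexed by $x_0$ say, has sum at most $2$. Let $\nu=R(\mathbf 1/n+\delta_{x_0})$, viewed as a measure on $I$. Then

$$\nu(x_0)\ge1,\qquad\nu(I)\le4,\qquad(B\nu)(x)=2(\nu(x)-1/n)\quad\text{for }x\ne x_0.$$

We build a leave-one-out rule for the values $f(x,x)$ on $I$. The point $x_0$ costs at most $1$. The other points fall into two groups.

*Points with $\nu(x)\ge2/n$.* Here $\nu(x)\le(B\nu)(x)\le2\nu(x)$. Guess the average of $f(x,z)$ over $z\ne x$ with weights $w(x,z)\nu(z)$. The error is at most $2|\bar c_\nu(x)-f(x,x)|$. For $D=\nu/\nu(I)$ and $p\le2$,

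$$\frac{D(x)}{(1+nW_D(x))^{p/2}}\ge\frac{\nu(x)/4}{4n\nu(x)}=\frac1{16n}.$$

By Lemma 13, these points cost $\lesssim nb(n)$ in total.

*Points with $\nu(x)<2/n$.* Here $w(x,x_0)\le(B\nu)(x)<2/n$. Pad $I$ with copies of $x_0$ to a list $\mathbf x$ of length $n$. The point $x$ occurs once in $\mathbf x$, and $d:=\sum_jw(x,x_j)<4$. The value $\bar c_{\mathbf x}(x)$ equals $f(x,x)/d$ plus a term determined by the other labels. An optimal rule on $\mathbf x$ therefore yields a guess of $f(x,x)$, clipped to $[0,1]$, with at most four times its error. These points cost at most $4^pna(n)$ in total. ∎

### Proof of Proposition 5

Suppose first that, for some $c,x,z$, the number $\zeta=w(x,z)\,|f_c(x,z)-f_c(x,x)|$ is positive. Let $t\le1$. Let $q$ be uniform on $\{x,z\}$, and obtain $q'$ by moving mass $\sqrt t/4$ from $x$ to $z$. Then $H^2(q,q')\le t$. As a function of the mass of $z$, the average at $x$ is monotone, with derivative at least $\zeta$ in absolute value. Hence
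$$\omega(t)\ge\tfrac14(\zeta\sqrt t/4)^p\ge\zeta^2t/64,$$
and Lemma 19 gives the claim.

Otherwise $\bar c_D(x)=f_c(x,x)$ for all $c,D,x$. Suppose that $c(z)=c'(z)$ and $\zeta=|f_c(x,x)-f_{c'}(x,x)|>0$ for some $c,c',x,z$. Put mass $t=\min\{1/2,k/(4m)\}$ on $x$ and the rest on $z$. The sample misses $x$ with probability at least $e^{-2mt}\ge\sqrt\delta>2\delta$. So some predictor succeeds for both concepts, and $\varepsilon^*\ge t(\zeta/2)^p$.

If neither case occurs, one example determines the target and $\varepsilon^*=0$. For $\{0,1\}$-valued $w$ and $\phi$, we have $\zeta=1$ in both cases. ∎

### Proof of Theorem 6

By Theorem 3 and Markov's inequality, learnability is equivalent to $a(n)+b(n)\to0$. By Proposition 4, this is equivalent to condition 2. The claim about binary problems follows from inequality (1).

Lemma 13 and Jensen's inequality give $\chi(1/n)^2\lesssim b(n)$, so condition 2 implies condition 3.

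Conversely, take an $n$-configuration. By (5) and (6), $\|A_i\|\le32\,\mathbb E_\xi|\bar c_{D_\xi}(x_i)-\bar c_q(x_i)|$. For rows with $W_q(x_i)\le\lambda$, compare both averages with $f(x_i,x_i)$ and use $q/3\le D_\xi\le3q$. For the other rows use Lemma 11(2). Since $\|A_i\|\le1$, we obtain

$$b(n)\le32\big(3\chi(3\lambda)+\chi(\lambda)\big)+\frac1{n\lambda}.$$

Let $n\to\infty$ and then $\lambda\to0$. ∎

### Proofs of Corollaries 8 and 9

**A lower bound on $b$.** Take a $\gamma$-star system with $|I|=r\le n$, and discard the unused points of $B$. Let $D$ be uniform on $I\cup B$. Then $D(I)\ge1/2$. Each $x\in I$ has $W_D(x)\le2/r$ and $|\bar c_D(x)-f(x,x)|\ge\gamma/2$. Lemma 13 gives

$$b(n)\gtrsim\gamma^p\min\{1,\alpha^\star(\gamma)/n\}^{p/2}.\tag{8}$$

**Extracting star systems.** Fix $c$ and finitely supported measures $\mu,\nu$. Suppose that every $x$ in a set $X'$ satisfies

$$\mu(N[x])\le1,\qquad\nu(N[x])\le1,\qquad\nu\{z\in N[x]:|f(x,z)-f(x,x)|\ge\gamma\}\ge\rho.$$

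We claim that

$$\mu(X')\le e^2\alpha^\star(\gamma)/\rho.\tag{9}$$

Draw independent Poisson processes with intensities $\mu$ and $\nu$. Keep $x\in X'$ if the following two conditions hold, counting points with multiplicity:

- The first process has exactly one point in $N[x]$, namely $x$.
- The second has exactly one point $z$ in $N[x]$, and $|f(x,z)-f(x,x)|\ge\gamma$.

This happens with probability at least $\mu(x)\rho/e^2$. The kept points form an independent set. None of them belongs to the second process, since then $z=x$ and the scores would agree. Together with the support of the second process they form a $\gamma$-star system, which proves (9).

**Proof of Corollary 8.** Let $p=2$. By Theorem 6 and (8), it suffices to show that $b(n)\to0$ when all $\alpha^\star(\gamma)$ are finite. Take an $n$-configuration, and let $v$ be as in Lemma 11(2). If $v(x)\ge2\gamma^2$, then at least a $\gamma^2$ fraction of the mass of $N[x]$ has score at distance at least $\gamma$ from $f(x,x)$.

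Apply (9) with $\mu=\nu=q/\lambda$, $\rho=\gamma^2/2$ and $X'=\{\lambda/2<W_q\le\lambda,\ v\ge2\gamma^2\}$. Summing over the scales $\lambda,\lambda/2,\dots$ gives
$$q\{W_q\le\lambda,\ v\ge2\gamma^2\}\le4e^2\lambda\,\alpha^\star(\gamma)/\gamma^2.$$
By Lemma 11(2),

$$b(n)\le2\gamma^2+\frac{4e^2\lambda\,\alpha^\star(\gamma)}{\gamma^2}+\frac1{n\lambda}.$$

Let $n\to\infty$, then $\lambda\to0$, then $\gamma\to0$. ∎

**Proof of Corollary 9.** Clearly $\alpha^\star\le\alpha_2$. Conversely, take a finite set as in the definition of $\alpha_2$, and let $I$ be its larger label class. Let $B$ be a minimal set of oppositely labeled points that contains an out-neighbor of every point of $I$. By minimality, each $z\in B$ is the only out-neighbor in $B$ of some point of $I$, so $|B|\le\alpha^\star$. Each $z\in B$ has at most $\alpha^\star$ in-neighbors in $I$, since they form a star system with $\{z\}$. Hence $|I|\le(\alpha^\star)^2$.

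In the original model, $v(x)$ is the fraction of the mass of $N[x]$ whose label differs from $c(x)$. For a label $y$ and an integer $l\ge0$, apply (9) with $\gamma=1$, $\rho=1/4$ and

$$\mu=\frac q\lambda,\qquad\nu=\frac{2^l}\lambda\,q|_{\{c\ne y\}},\qquad X'=\{c=y,\ \lambda/2<W_q\le\lambda,\ 2^{-l-1}<v\le2^{-l}\}.$$

Summing over both labels and over dyadic scales gives
$$q\{W_q\le\lambda,\ 2^{-l-1}<v\le2^{-l}\}\le16e^2\lambda\alpha^\star.$$
Lemma 11(2) and integration of the tail then give, for $p<2$,

$$b(n)\le\sum_{l\ge0}2^{-lp/2}\int_0^1\frac p2\,t^{p/2-1}\min\Big\{1,\frac{16e^2\alpha^\star}{nt}\Big\}\,dt\lesssim\Big(\frac{\alpha^\star}n\Big)^{p/2}.$$

Together with (8) and $b(n)\le1$, this shows $b(n)\asymp\min\{1,\alpha^\star/n\}^{p/2}$, a quantity that is at least $1/n$. Now combine Theorem 3, Proposition 4 and inequality (1). ∎

### Proof of Corollary 10

Thresholds have VC dimension one, so $a(n)\le1/n+4b(n)$. It suffices to estimate $b(n)$.

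**Upper bound for $s>1$.** Cut the line into half-open unit intervals, starting from the threshold. Consider an interval of $q$-mass $Q>0$ at distance $l\ge0$ from the threshold. Its points have $W_q(x)\ge2^{-s}Q$ and $v(x)\le\min\{1,(1+l)^{-s}/W_q(x)\}$. By Lemma 11(2), they contribute at most $2^s\min\{(1+l)^{-s},1/n\}$ in total. Summing over the intervals gives $b(n)=O_s(n^{1/s-1})$.

For the lower bounds, put the threshold at $0$.

**Lower bound for $s>1$.** Let $r=n^{1/s}$. Let $D$ be proportional to a unit atom at $-1$ plus the density $r^{-s}$ on $[r,2r]$. Before normalization, a point $x\in[r,2r]$ receives weight between $(4r)^{-s}$ and $r^{-s}$ from the atom, and at most $2r^{-s}/(s-1)$ from the interval. So $|\bar c_D(x)-c(x)|=\Omega_s(1)$ and $nW_D(x)=O_s(1)$ on a set of mass at least $r^{1-s}/2$. Lemma 13 gives $b(n)=\Omega_s(n^{1/s-1})$.

**Lower bound for $s\le1$.** For $r\ge4$, let $D$ be proportional to a unit atom at $-1$ plus the density $1/(z\ln z)$ on $[r,r^e]$. This density has total mass one. Before normalization, a point $x\in[r,r^e]$ receives the following weights:

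- from the atom, between $x^{-s}/2$ and $x^{-s}$;
- from points of the interval with $|z-x|\ge x/2$, at most $2x^{-s}$;
- from the remaining points, at most $\frac4{x\ln x}\cdot2\int_0^{x/2}(1+u)^{-s}\,du\le8x^{-s}$.

So $|\bar c_D(x)-c(x)|\ge1/21$ and $W_D(x)\le11r^{-s}$ on a set of mass $1/2$. Letting $r\to\infty$ in Lemma 13 gives $b(n)\gtrsim1$ for every $n$. By Theorem 6, the problem is not learnable. ∎
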